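\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,mdframed,geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newenvironment{Msg}[1]{\begin{mdframed}\begin{center}\textbf{#1}\end{center}}{\end{mdframed}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\an}{\mathrm{an}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Real}{\mathrm{Re}}
\newcommand{\ip}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
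\numberwithin{equation}{section}

\begin{document}

\title{A Prediction Head for Causal Inference:\\ Root-$n$ Confidence Intervals without Learning the Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a linear acyclic model with non-Gaussian noise, observational data determine every causal effect. It is much harder to attach a valid confidence interval to such an effect, because weak edges can leave the causal order uncertain at any sample size. The best existing intervals that allow for this uncertainty search over causal orders, and their guarantee requires the number of variables $p$ to be below $\sqrt n$, where $n$ is the sample size. Whether short and uniformly valid intervals can be computed efficiently in high dimension has remained open.

We show that they can. Our starting point is the \emph{substitution effect} that Wen and Li found in non-contrastive self-supervised learning: a linear head with unit diagonal and trained off-diagonal entries lets other neurons take over the features that they already carry. When such a head is fitted to the observed variables, its input and output at the treatment \textbf{share exactly one noise source}. This gives a closed formula for all total effects of the treatment, with no reference to the graph.

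From the formula we construct confidence sets with \textbf{uniform asymptotic coverage}. Their length is $O(n^{-1/2})$ whenever the noise of the treatment is bounded away from Gaussian. This holds for \textbf{arbitrary dense graphs with $p\le cn$}. It also holds for $p\gg n$ if the treatment has a Markov blanket of size $s$ with $s\log(np)\le n^{1-\zeta}$, for any fixed $\zeta>0$. We assume neither faithfulness nor a minimum edge strength. The cost is one regression and a nearly linear amount of further work.
\end{abstract}

\section{Introduction}

Suppose that we observe $p$ variables and want to know how an intervention on one of them, the \emph{treatment}, would change another. Some of the remaining variables are confounders, and leaving them out of a regression biases the answer. Others are mediators or colliders, and putting them in biases the answer. Often we do not know which are which. The \emph{linear non-Gaussian acyclic model} (LiNGAM) of Shimizu et al.\ \cite{shimizu06} is the standard setting in which the data can decide, since its causal graph is a function of the observed distribution.

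The usual practice is to estimate the graph and then compute an interval as if the estimate were correct. This is justified only when every relevant dependence is strong enough to be detected. Wang, Kolar and Drton \cite{wkd} removed that requirement by constructing a confidence set of causal orders and taking a union of intervals over it. Their guarantee assumes $p^2\log^{11/2}(n)/n\to0$, and their branch-and-bound search is demonstrated for $p\approx 20$. This leaves the following questions.

\begin{Msg}{Our theoretical questions: inference with an unknown graph}
Is there a polynomial-time confidence interval for a total causal effect that has length $O(n^{-1/2})$ and is valid uniformly over unknown graphs with arbitrarily weak edges? Can it exist when $p$ is proportional to $n$, or much larger than $n$?
\end{Msg}

\paragraph{An idea from self-supervised learning.}
Wen and Li \cite{wenli} asked why non-contrastive methods avoid collapse. They reduced the prediction head to a matrix that starts at the identity, is trained only off the diagonal, and acts on only one of two branches. They proved that the off-diagonal entries let a feature held by one neuron stand in for the same feature in another, which is then free to learn a feature of its own. They call this the \textbf{substitution effect}. Their two branches receive a \emph{positive pair}: two views that have a feature in common and are otherwise independent.

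We read the observed variables as neurons and the structural noises as features. The treatment carries its own feature together with the features of all its ancestors, and the latter are the source of confounding. Every one of these inherited features is also carried by other neurons. A head with unit diagonal can therefore substitute for all of them at once, without being told which neurons are ancestors.

\paragraph{Our contributions.} We answer both questions positively.
\begin{itemize}
\item We give a \textbf{closed formula} for total effects (Theorem~\ref{thm:id}). Let $X_1$ be the treatment and let $R$ be the output of the head at $X_1$, which is the residual of $X_1$ on \emph{all} other variables, including the outcome. If the treatment noise is skewed, the formula reads
\begin{equation}\label{eq:skew}
\text{total effect of $X_1$ on $X_j$}\;=\;\frac{\E[R\,X_1X_j]}{\E[R\,X_1^2]}.
\end{equation}
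A version with characteristic functions covers every non-Gaussian treatment noise. All other noises may be Gaussian.
\item We construct \textbf{uniformly valid intervals of length $O(n^{-1/2})$} (Theorem~\ref{thm:main}), for dense graphs with $p\le cn$ and for treatments with a sparse Markov blanket when $p\gg n$. Coverage holds even if all noises are Gaussian. Non-Gaussianity is needed only for the length.
\item We show that the same procedure converges to a wrong value when the head is kept at the identity (Theorem~\ref{thm:nohead}).
\end{itemize}

\begin{Msg}{The mechanism of the head in a causal model}
The input of the head at the treatment depends only on the noises of the treatment and its \emph{ancestors}. After substitution, the output depends only on the noises of the treatment and its \emph{children}. No child is an ancestor, so the input and the output form a positive pair whose only common feature is the treatment noise. The direction in which that feature moves the data is the vector of total effects.
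\end{Msg}

\subsection{Comparison to Similar Studies}

\paragraph{Can we first learn the causal order?}
DirectLiNGAM \cite{shimizu11} returns an order without a confidence statement. The high-dimensional guarantee of Wang and Drton \cite{wd20} needs small in-degree and a quantitative faithfulness condition. The closest result to ours is \cite{wkd}. For total effects in linear models, we extend its range from $p\ll\sqrt n$ to $p\le cn$, and under sparsity to $p$ exponential in a power of $n$. We also replace the search by one regression and obtain the optimal order of length. On the other hand, \cite{wkd} makes statements about the whole order and treats nonlinear models, which we do not.

\paragraph{Can independent component analysis give the intervals?}
LiNGAM is a special case of independent component analysis (ICA), so for fixed $p$ one can use the asymptotics of ICA. For growing $p$, Auddy and Yuan \cite{auddy} show that general ICA needs about $p^2$ samples for low-degree polynomial algorithms. Corollary~\ref{cor:all} shows that acyclicity allows entrywise recovery of all total effects from $O(p)$ samples.

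\paragraph{What was known about the residual?}
Schultheiss and B\"uhlmann \cite{sb23} use the fact that the residual of a variable on all others involves only its own noise and the noises of its children. Their \emph{ancestor regression} turns this into a test of whether one variable is an ancestor of another. The same fact is half of Claim~\ref{clm:pair}. We pair the residual with the treatment itself, which yields the \emph{size} of each effect, and we control the estimated residual in high dimension. To our knowledge, neither \eqref{eq:skew} nor Theorem~\ref{thm:id} has appeared before.

\paragraph{Higher-order orthogonality.}
Mackey, Syrgkanis and Zadik \cite{msz} and Jin, Mackey and Syrgkanis \cite{jms} showed that non-Gaussian treatment noise permits estimators that are insensitive to first-stage errors beyond the first order. The estimators of \cite{jms} reach any order for which a corresponding cumulant is nonzero. Our Phase III follows this principle. Their model requires covariates that are known to precede the treatment. Ours allows an unknown mixture of causes and effects of the treatment, and does not need any particular cumulant to be nonzero.

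\paragraph{What is taken from the prediction head?}
From \cite{wenli} we take the unit-diagonal head on one branch and the principle of substitution. Their head adds the borrowed feature, whereas ours subtracts it. Their noise assumption is designed to stop the head from cancelling correlations between neurons, and such cancellation is what we use. Our encoder is fixed by nature and our training problem is convex, so we do not need their analysis of gradient descent.

\section{Preliminaries on Linear Causal Models}

\paragraph{Background on total effects.}
A linear acyclic model for $X\in\R^p$ is
\begin{equation}\label{eq:sem}
X_j=\sum_{\ell\in[p]}B_{j\ell}X_\ell+\sigma_jz_j,\qquad j\in[p].
\end{equation}
Here $\sigma_j>0$, and the $z_j$ are independent with mean zero and variance one. The graph with an edge $\ell\to j$ whenever $B_{j\ell}\neq0$ has no directed cycle. Thus $X=Mz$ with $M=(I-B)^{-1}\mathrm{diag}(\sigma)$. We call the treatment $X_1$; the labels carry no information about the causal order. An intervention that raises $X_1$ by one unit changes $X_j$ by the \emph{total effect}
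\[
\theta_j:=[(I-B)^{-1}]_{j1}=M_{j1}/\sigma_1,\qquad \theta_1=1.
\]
We write $\an(1)$ for the set of ancestors of $1$, excluding $1$. The \emph{Markov blanket} of $1$ consists of its parents, its children, and the other parents of its children.

\paragraph{Challenges of uniform inference.}
For Gaussian models with unknown order, uniformly consistent estimation of effects is impossible \cite{robins}. Non-Gaussian noise restores identification, but an edge of size $n^{-1/2}$ still cannot be oriented reliably. A dense graph may have order $n$ such edges at the treatment, and together they can create confounding of constant size. Moreover, when $p$ is proportional to $n$, least squares is not consistent in prediction error. We therefore need an argument that uses neither a correct graph nor an accurate first-stage regression.

\section{Problem Setup}

\paragraph{Notations.}
Let $\Sigma=\E[XX^\top]$, $\Theta=\Sigma^{-1}$ and $L=\log(np)$. We observe four independent batches, each with $n$ independent copies of $X$. The average over the current batch is $\Pn$, and $\|Y\|_n=(\Pn Y^2)^{1/2}$. We write $\|Y\|_{L^q}=(\E|Y|^q)^{1/q}$ and $\ii=\sqrt{-1}$. The $(1-\alpha/2)$-quantile of $\mathcal N(0,1)$ is $c_\alpha$.

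\begin{assumption}[noise and scale]\label{ass:noise}
The model \eqref{eq:sem} holds, and for constants $K,\kappa\ge1$:
\begin{enumerate}[(a)]
\item $\|z_\ell\|_{L^q}\le Kq$ for all $\ell\in[p]$ and $q\ge1$;
\item $\Sigma_{jj}\le\kappa$ for all $j\in[p]$, and $\Theta_{11}\le\kappa$.
\end{enumerate}
\end{assumption}

Part (a) allows Gaussian, uniform, Laplace, exponential and discrete noise. If the variables have unit variance, part (b) says only that the treatment is not almost a linear function of the others.

\begin{assumption}[dimension]\label{ass:dim}
One of the following holds.
\begin{enumerate}
\item[(D)] \emph{Dense regime.} $p\le c_0n$, where $c_0=c_0(K)\in(0,1)$ is a sufficiently small constant. Here we set $\zeta=1$ and $\lambda=0$.
\item[(S)] \emph{Sparse regime.} The first row of $\Theta$ has at most $s$ nonzero off-diagonal entries, where $s\ge1$ and $sL\le n^{1-\zeta}$ for a constant $\zeta\in(0,1)$. Also $L^5\le n$ and $\Sigma\succeq I/\kappa$. Here we set $\lambda=\sqrt{L/n}\,\log n$.
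\end{enumerate}
\end{assumption}

\begin{remark}
Regime (D) places no condition on degrees or on the spectrum of $\Sigma$. In regime (S) one can take $s$ to be the size of the Markov blanket of the treatment, because $\Theta=(I-B)^\top\mathrm{diag}(\sigma)^{-2}(I-B)$. The rest of the graph may be dense.
\end{remark}

\begin{definition}[non-Gaussian treatment]\label{def:ng}
The treatment is \emph{$\gamma$-non-Gaussian} if the Kolmogorov distance between the law of $z_1$ and $\mathcal N(0,1)$ is at least $\gamma>0$.
\end{definition}

\subsection{Learner Network}

The \textbf{prediction head} is a matrix $E\in\R^{p\times p}$ whose diagonal is fixed to one. One branch outputs $EX$ and the other outputs $X$. For a single treatment we need only the first row of $E$, which we call $h$, so that $h_1=1$. The off-diagonal entries minimize the second moment of the output:
\begin{equation}\label{eq:head}
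h\in\arg\min_{h_1=1}\ \tfrac12\,\Pn\ip{h,X}^2+\lambda\sum_{j\neq1}|h_j|.
\end{equation}
This is a nodewise regression \cite{mb06}. The problem is convex, so it can be solved by proximal gradient descent from $E=I$. Our results apply to any minimizer.

The normalized output $R$ of the head is used to reweight the other branch. Suppose that $R$ has mean zero and variance at most one. For $|t|\le1$ we have $\Real\,\E e^{\ii tR}\ge1-t^2/2\ge1/2$, so we can define
\begin{equation}\label{eq:tilt}
\begin{aligned}
W_t&=e^{\ii tR}/\E e^{\ii tR}, &\quad \Gamma_j(t)&=\E\big[W_t(X_1-\mu_1(t))(X_j-\mu_j(t))\big],\\
\mu_j(t)&=\E[W_tX_j], & \psi_j(t)&=W_t\big[(X_1-\mu_1(t))(X_j-\mu_j(t))-\Gamma_j(t)\big].
\end{aligned}
\end{equation}
We call $\Gamma_j(t)$ the \emph{tilted covariance}. The mean-zero random variable $\psi_j(t)$ is its influence function. Finally we take a finite difference of order $k=\lceil2/\zeta\rceil$:
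\begin{equation}\label{eq:N}
N_j(\tau)=\sum_{m=0}^kw_m\,\Gamma_j(m\tau/k),\qquad w_m=(-1)^{k-m}\binom km,\qquad \tau\in[0,1].
\end{equation}
A hat on any of these quantities means that every $\E$ is replaced by $\Pn$. A quotient with zero denominator is read as $1$.

\subsection{Training Algorithm}

\begin{algorithm}[ht]
\caption{Inference with a prediction head}\label{alg}
\begin{algorithmic}[1]
\State On batch 1, fit the head $h$ by \eqref{eq:head}.
\State On batch 2, compute $\|\ip{h,X}\|_n$ and set $R=\ip{h,X}/(2\|\ip{h,X}\|_n)$. Freeze this linear map.
\State On batch 3, choose $\tau\in\{1/J,2/J,\dots,1\}$, where $J=\lceil\log n\rceil$, to maximize $|\widehat N_1(\tau)|$. Set $\omega=|\widehat N_1(\tau)|/\widehat N_1(\tau)$. Freeze $\tau$ and $\omega$.
\State On batch 4, compute for all $j\in[p]$
\[
\widehat D_j=\Real\big(\omega\widehat N_j(\tau)\big),\qquad
\widehat\Psi_j=\Real\Big(\omega\sum_{m=0}^kw_m\widehat\psi_j(m\tau/k)\Big).
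\]
\State Return $\widehat\theta_j=\widehat D_j/\widehat D_1$ and
\[
I_j=\Big\{\theta\in\R:\ \sqrt n\,|\widehat D_j-\theta\widehat D_1|\le c_\alpha\|\widehat\Psi_j-\theta\widehat\Psi_1\|_n+n^{-1/10}\Big\}.
\]
\end{algorithmic}
\end{algorithm}

The set $I_j$ inverts a test in the manner of Anderson and Rubin \cite{ar49}, and its endpoints are roots of quadratics. The term $n^{-1/10}$ protects against a vanishing variance. After step 1, the algorithm takes $O(kn(p+\log n))$ operations for all outcomes together.

\section{Statements of Main Results}

We begin with the population formula. The population head is $h^*=\Theta\mathbf e_1/\Theta_{11}$, where $\mathbf e_1$ is the first coordinate vector. It minimizes $\E\ip{h,X}^2$ subject to $h_1=1$.

\begin{theorem}[closed formula for total effects]\label{thm:id}
Assume only \eqref{eq:sem}, and let $R$ be $\ip{h^*,X}$ scaled to have variance one. Then
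\[
\Gamma_j(t)-\Gamma_j(0)=\theta_j\,\big(\Gamma_1(t)-\Gamma_1(0)\big)\qquad\text{for all $j\in[p]$ and $|t|\le1$.}
\]
The factor $\Gamma_1(t)-\Gamma_1(0)$ is nonzero for some $|t|\le 1$ if and only if $z_1$ is not Gaussian. If the noises have third moments and $\E z_1^3\neq0$, then \eqref{eq:skew} holds.
\end{theorem}

\begin{theorem}[inference with the prediction head]\label{thm:main}
Fix $K,\kappa,\zeta$ and $\alpha\in(0,1)$. There are constants $C,n_0$, depending only on these, such that the following holds for all $n\ge n_0$, all models satisfying Assumptions~\ref{ass:noise} and~\ref{ass:dim}, and all $j\neq1$.
\begin{enumerate}[(a)]
\item \textbf{Coverage.} $\Pr(\theta_j\in I_j)\ge1-\alpha-Cn^{-1/20}$.
\end{enumerate}
Suppose also that the treatment is $\gamma$-non-Gaussian, and let $C,n_0$ depend on $\gamma$ as well.
\begin{enumerate}[(a),start=2]
\item \textbf{Length.} With probability at least $1-C/n$, the set $I_j$ is an interval that contains $\widehat\theta_j$ and has length at most $C/\sqrt n$.
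\item \textbf{All outcomes.} With probability at least $1-C(np)^{-2}$, we have $\|\widehat\theta-\theta\|_\infty\le C\sqrt{\log(np)/n}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The order $n^{-1/2}$ cannot be improved even when $p=2$ and the graph is known. If $X_1=z_1$ and $X_2=\theta X_1+z_2$ with Gaussian $z_2$, the Kullback--Leibler divergence between the parameters $\theta$ and $\theta'$ is $(\theta-\theta')^2/2$ per sample. So in both regimes, not knowing the graph costs at most a constant factor in the worst-case length.
\end{remark}

Using every row of the head gives every total effect.

\begin{corollary}\label{cor:all}
In regime (D), suppose that Assumption~\ref{ass:noise} and Definition~\ref{def:ng} hold with each variable in the role of the treatment. Then $(I-B)^{-1}$ can be estimated in $O(np^2+np\log n)$ operations, with every entry accurate to $C\sqrt{(\log n)/n}$ with probability at least $1-C/n^2$.
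\end{corollary}

Without the off-diagonal entries, the procedure does not remove confounding.

\begin{theorem}[inference without the prediction head]\label{thm:nohead}
Let $X_3=z_3$, $X_1=X_3+z_1$ and $X_2=X_3+z_2$, where the $z_\ell$ have a common non-Gaussian law that satisfies Assumption~\ref{ass:noise}(a). If step 1 of Algorithm~\ref{alg} is replaced by $h=\mathbf e_1$, then $\widehat\theta_2\to1/2$ in probability, although $\theta_2=0$.
\end{theorem}

\section{The Four Phases of the Inference Process}

We now explain why the algorithm works. Complete proofs are in the appendix. Write the output of the fitted head in terms of the noises as $R=\ip{r,z}$, and let $u=r/\|r\|_2$. The central quantity is the \emph{leak}
\[
\rho:=\max_{\ell\in\an(1)}|u_\ell|,
\]
which is zero if there are no ancestors. It measures the largest inherited feature that the head has failed to substitute.

\subsection{Phase I: The Substitution Effect}

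\begin{lemma}[substitution, see Lemma~\ref{lem:head}]
With high probability, the fitted head keeps the treatment's own feature, $u_1=\Omega(1)$, and its leak is $\rho=O(n^{-\zeta/2}\log n)$.
\end{lemma}

\paragraph{Intuition of the substitution effect.}
The noise of an ancestor is a linear combination of that ancestor and its parents. None of these is the treatment. The off-diagonal entries can therefore change the amount of this noise in the output while leaving everything else fixed, and the variance is smallest when the amount is zero. They cannot do the same for $z_1$, whose expression involves $X_1$.

\paragraph{Proof sketch.}
In regime (S), the Lasso is accurate in Euclidean norm, which bounds the leak. In regime (D), the Euclidean error can be of constant order. However, the error in coordinate $\ell$ is a bounded multiple of the inner product between the $n$ samples of $z_\ell$ and an independent vector of length $O(n^{-1/2})$. So the error is spread thinly over the features.

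\subsection{Phase II: Tilting by the Output of the Head}

\begin{lemma}[tilting, see Lemma~\ref{lem:tilt}]
Let $g_\ell=-(\log\E e^{\ii tz_\ell})''$. Then $\Gamma_j(t)=\sum_\ell M_{1\ell}M_{j\ell}\,g_\ell(tr_\ell)$.
\end{lemma}

\paragraph{What is the role of the two branches?}
The weight $e^{\ii tR}$ factorizes over the noises. It thus acts like a second environment, in which the noises are still independent and only those present in $R$ have changed variance. The branch with the head removes the ancestors from $\Gamma_j(t)-\Gamma_j(0)$, since they have $r_\ell=0$ in the population. The branch without the head removes all other noises except $z_1$, since they have $M_{1\ell}=0$. What remains is proportional to $M_{j1}$, and hence to $\theta_j$.

\paragraph{What is the role of the output normalization?}
It keeps $\E e^{\ii tR}$ away from zero on a known range of $t$. The weights are then bounded, whatever the laws of the noises.

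\subsection{Phase III: Suppressing the Leak}

\begin{lemma}[bias and signal, see Lemmas~\ref{lem:bias} and~\ref{lem:signal}]
We have $|N_j(\tau)-\theta_jN_1(\tau)|=O(\rho^k)$ for all $\tau$. If the treatment is $\gamma$-non-Gaussian, then $\max_\tau|N_1(\tau)|=\Omega(1)$.
\end{lemma}

\paragraph{Proof sketch.}
A $k$-th difference annihilates polynomials of degree below $k$, so ancestor $\ell$ contributes $O(|r_\ell|^k)$ times a weight. That weight is a product of entries of two vectors with bounded Euclidean norm. The weights are therefore absolutely summable, and \textbf{the number of ancestors does not enter the bound}. The difference does not annihilate the contribution of $z_1$. If it did, the log-characteristic function of $z_1$ would be a polynomial, which happens only for a Gaussian.

\subsection{The End Phase: Confidence Intervals}

Our choice of $k$ makes $\rho^k=o(n^{-1/2})$. Everything learned on the first three batches is frozen, so $\widehat D_j-\theta_j\widehat D_1$ is a smooth function of $O(k)$ sample means, however large $p$ is. A one-dimensional Berry--Esseen bound gives the coverage, and the lower bound on $\widehat D_1$ gives the length.

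\section{Additional Related Work}

\paragraph{Inference under graph uncertainty.}
The IDA method \cite{ida} estimates sets of possible effects in sparse Gaussian models under strong faithfulness. Strieder and Drton \cite{sd23} invert tests for total effects in Gaussian models with equal error variances. Zhao \cite{zhao} gives lower bounds on the length of uniformly valid intervals in Gaussian models with weak edges. Ni \cite{ni} surveys the area. In non-Gaussian models, Entner et al.\ \cite{entner} test whether a given adjustment set is valid, and Dai et al.\ \cite{dai} recover local structure by independent subspace analysis on a Markov blanket.

\paragraph{Identification from higher moments.}
Ratios of cumulants were used for errors-in-variables regression by Geary \cite{geary}. They are used with latent confounders in \cite{kivva,tramontano}, where the roles of the observed variables are given. Shuai et al.\ \cite{shuai} also need non-Gaussianity only in the treatment, with known auxiliary covariates. Covariances tilted by a complex exponential come from ICA \cite{yeredor,gvx}; here the head selects the direction of the tilt. Reading an effect from the change of covariance between two environments is the idea of Rigobon \cite{rigobon}.

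\section{Conclusion and Discussion}

A linear head with unit diagonal substitutes for everything that a variable inherits from its ancestors. Its input and output then isolate the variable's own noise, and total effects can be estimated at the parametric rate without deciding the direction of any edge. Our results are theoretical, and several questions remain.
\begin{itemize}
\item \emph{Constants.} The dependence on $\gamma$ comes from a compactness argument and is not explicit. We do not claim semiparametric efficiency, and we have not tested the method on data.
\item \emph{Dense graphs with $p\gg n$.} We do not know whether any condition on the Markov blanket is necessary.
\item \emph{Hidden confounders.} The head can substitute only for features that other observed variables carry. An unobserved common cause of the treatment and the outcome is outside our model.
\end{itemize}

\appendix
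\bigskip
\begin{center}{\LARGE\textsc{Appendix: The Proofs}}\end{center}

Throughout, $C$ denotes a constant that depends only on $K,\kappa,\zeta,\alpha$, and on $\gamma$ where non-Gaussianity is assumed. It may change from line to line. We take $n$ larger than a constant of the same kind. Then $L^5\le n$ in both regimes, because $L\le2\log n$ in regime (D). An event holds \emph{with high probability} if it fails with probability at most $C(np)^{-2}$.

\section{Notations and Basic Bounds}

Let $M_j$ be the $j$-th row of $M$, so that $X_j=\ip{M_j,z}$ and $\|M_j\|_2^2=\Sigma_{jj}$. Since $\Theta=M^{-\top}M^{-1}$, the vector
\[
v:=M^{-1}\mathbf e_1/\sqrt{\Theta_{11}}
\]
has unit length, and $M^\top h^*=v/\sqrt{\Theta_{11}}$. So the output of the population head, scaled to variance one, is $\ip{v,z}$.

\begin{claim}[the positive pair]\label{clm:pair}
We have $M_{1\ell}=0$ for $\ell\notin\an(1)\cup\{1\}$, $v_\ell=0$ for $\ell\in\an(1)$, and $v_1>0$. Under Assumption~\ref{ass:noise}(b), also $v_1\ge1/\kappa$, $\sigma_1^2\ge1/\kappa$ and $|\theta_j|\le\kappa$.
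\end{claim}

\begin{proof}
The entry $[(I-B)^{-1}]_{1\ell}=\sum_{d\ge0}(B^d)_{1\ell}$ is a sum over directed paths from $\ell$ to $1$, which proves the first statement. Next, $v_\ell=(I-B)_{\ell1}/(\sigma_\ell\sqrt{\Theta_{11}})$. If $\ell\in\an(1)$, then $B_{\ell1}=0$, because an edge $1\to\ell$ would close a cycle. Also $v_1=1/(\sigma_1\sqrt{\Theta_{11}})$. This is at least $1/\kappa$, since $\sigma_1^2\le\Sigma_{11}\le\kappa$. From $v_1\le1$ we get $\sigma_1^2\ge1/\Theta_{11}\ge1/\kappa$. Finally, $|\theta_j|\sigma_1=|M_{j1}|\le\sqrt\kappa$.
\end{proof}

We use the following published results, together with the Berry--Esseen theorem. In them $C_0$ is an absolute constant.

\begin{fact}[Bernstein's inequality, {\cite[Section 2.8]{vershynin}}]\label{f:lin}
If $\xi_1,\xi_2,\dots$ are independent with mean zero and $\|\xi_i\|_{L^q}\le Kq$ for all $q\ge1$, then $\|\sum_ia_i\xi_i\|_{L^q}\le C_0Kq\|a\|_2$ for all $q\ge1$ and all deterministic $a$.
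\end{fact}

\begin{fact}[Rosenthal's inequality, {\cite[Theorem 4.1]{pinelis}}]\label{f:ros}
If $Y_1,\dots,Y_n$ are independent with mean zero and $q\ge2$, then
$\|\sum_iY_i\|_{L^q}\le C_0\big(\sqrt q\,(\sum_i\E Y_i^2)^{1/2}+q\,\|\max_i|Y_i|\|_{L^q}\big)$.
\end{fact}

\begin{fact}[lower tail of a sample covariance, \cite{oliveira}]\label{f:low}
Let $Y\in\R^d$ have finite fourth moments and satisfy $\E\ip{a,Y}^4\le A(\E\ip{a,Y}^2)^2$ for all $a$. If $\delta\in(0,1)$ and $n\ge C_0A(d+\log(2/\delta))$, then $\Pn YY^\top\succeq\frac12\E YY^\top$ with probability at least $1-\delta$.
\end{fact}

\begin{fact}[Marcinkiewicz \cite{marc}]\label{f:marc}
If $P$ is a polynomial and $e^P$ is a characteristic function, then $P$ has degree at most two.
\end{fact}

By Fact~\ref{f:lin}, the hypothesis of Fact~\ref{f:low} holds with $A=A(K)$ for $z$ and for every subvector of $X$.

\begin{claim}[concentration]\label{clm:conc}
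Let $Y$ be a real or complex function of one observation, with $\|Y\|_{L^q}\le Cq^2$ for all $q\ge1$. Then $|\Pn Y-\E Y|\le C\sqrt{L/n}$ with probability at least $1-2(np)^{-3}$.
\end{claim}

\begin{proof}
Treat the real and imaginary parts separately, and take $q=3L$. The maximum of $n$ copies of $|Y-\E Y|$ has $L^q$ norm at most $2n^{1/q}\|Y\|_{L^q}\le CL^2$. Fact~\ref{f:ros} gives $\|\Pn Y-\E Y\|_{L^q}\le C(\sqrt{L/n}+L^3/n)$, which is at most $C\sqrt{L/n}$ because $L^5\le n$. A random variable exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}=(np)^{-3}$.
\end{proof}

By Fact~\ref{f:lin} and the Cauchy--Schwarz inequality, the claim applies to a bounded function times a product of at most two affine functions of $z$ with bounded second moments.

\section{Phase I: The Substitution Effect}

Recall that $u=M^\top h/\|M^\top h\|_2$ and $R=\ip{r,z}$, where $r$ is a positive multiple of $u$.

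\begin{lemma}[Phase I]\label{lem:head}
Under Assumptions~\ref{ass:noise} and~\ref{ass:dim}, with high probability over batches 1 and 2,
\begin{equation}\label{eq:good}
u_1\ge\frac1{8\kappa},\qquad \rho\le Cn^{-\zeta/2}\log n,\qquad \frac14\le\|r\|_2\le1.
\end{equation}
\end{lemma}

\begin{proof}
Let $\widehat\Sigma=\Pn XX^\top$ on batch 1.

\medskip\noindent\textbf{The dense regime.}
Let $Z\in\R^{n\times p}$ contain the noises of batch 1, with columns $Z_\ell$, and let $S=Z^\top Z/n$. Apply Fact~\ref{f:low} with $\delta=(np)^{-2}$, which is allowed when $c_0$ is small, and apply Claim~\ref{clm:conc} to $z_1^2$. With high probability, $S\succeq I/2$ and $S_{11}\le2$.

On this event $h$ is a positive multiple of $\widehat\Sigma^{-1}\mathbf e_1$. Since $\widehat\Sigma=MSM^\top$, we get $u=y/\|y\|_2$, where $y=S^{-1}v$ and $\|y\|_2\le2$. Let $S_{-\ell}$ be $S$ with row and column $\ell$ removed, and define $Z_{-\ell}$ and $v_{-\ell}$ by removing column or coordinate $\ell$. Block inversion gives
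\begin{equation}\label{eq:schur}
y_\ell=(S^{-1})_{\ell\ell}\big(v_\ell-\ip{Z_\ell,b_\ell}\big),\qquad b_\ell:=\tfrac1nZ_{-\ell}S_{-\ell}^{-1}v_{-\ell}.
\end{equation}
Extend the definition by $b_\ell=0$ whenever $S_{-\ell}\not\succeq I/2$. Then $b_\ell$ is a function of $Z_{-\ell}$, so it is independent of $Z_\ell$. When it is nonzero, $\|b_\ell\|_2^2=v_{-\ell}^\top S_{-\ell}^{-1}v_{-\ell}/n\le2/n$. Apply Fact~\ref{f:lin} conditionally on $Z_{-\ell}$, then Markov's inequality with $q=3L$, and take a union bound over $\ell$. With high probability,
\[
\max_\ell|\ip{Z_\ell,b_\ell}|\le Cn^{-1/2}\log n.
\]
Now $(S^{-1})_{11}\ge1/S_{11}\ge1/2$ and $v_1\ge1/\kappa$. So \eqref{eq:schur} gives $y_1\ge1/(4\kappa)$, and hence $u_1\ge1/(8\kappa)$. For $\ell\in\an(1)$ we have $v_\ell=0$ and $(S^{-1})_{\ell\ell}\le2$. Therefore $|u_\ell|\le|y_\ell|/y_1\le Cn^{-1/2}\log n$.

\medskip\noindent\textbf{The sparse regime.}
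We follow the usual analysis of the Lasso \cite{brt}, with the transfer argument of \cite{oliveira}. Put $H=\widehat\Sigma-\Sigma/2$ and $s'=1+\lceil128\kappa^2s\rceil$. With high probability:
\begin{enumerate}[(i)]
\item $|(\widehat\Sigma h^*)_j|\le\lambda/2$ for all $j\ne1$, and $H_{jj}\le2\kappa$ for all $j$;
\item $a^\top Ha\ge0$ for every $a$ with at most $s'$ nonzero entries.
\end{enumerate}
Part (i) follows from Claim~\ref{clm:conc} and a union bound, because $(\Sigma h^*)_j=0$ for $j\neq1$ and $\Var\ip{h^*,X}\le\Sigma_{11}\le\kappa$. For part (ii), apply Fact~\ref{f:low} to each set of $\min(s',p)$ coordinates, with $\delta=(np)^{-2}p^{-s'}$. This needs $n\ge CsL$, which follows from $sL\le n^{1-\zeta}$.

Let $\Delta=h-h^*$ and $\|\Delta\|_\Sigma^2=\Delta^\top\Sigma\Delta$. We may assume $\Delta\ne0$. Let $T$ be the set of $j\neq1$ with $h^*_j\neq0$. Since $\Delta_1=0$, the optimality of $h$ and (i) give
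\[
\tfrac12\Delta^\top\widehat\Sigma\Delta\le\tfrac{3\lambda}2\|\Delta_T\|_1-\tfrac\lambda2\|\Delta_{T^c}\|_1.
\]
Also $\|\Delta_T\|_1\le\sqrt{\kappa s}\,\|\Delta\|_\Sigma$. It follows that
\begin{equation}\label{eq:cone}
\|\Delta\|_1\le4\sqrt{\kappa s}\,\|\Delta\|_\Sigma,\qquad \Delta^\top\widehat\Sigma\Delta\le3\lambda\sqrt{\kappa s}\,\|\Delta\|_\Sigma.
\end{equation}
Hold the data fixed. Let $\xi$ equal $\|\Delta\|_1\mathrm{sign}(\Delta_j)\mathbf e_j$ with probability $|\Delta_j|/\|\Delta\|_1$, so that its mean is $\Delta$. Let $\bar\xi$ be the average of $s'$ independent copies of $\xi$. By (ii) and (i),
\[
0\le\E_\xi[\bar\xi^\top H\bar\xi]\le\Big(1-\frac1{s'}\Big)\Delta^\top H\Delta+\frac{2\kappa}{s'}\|\Delta\|_1^2.
\]
With \eqref{eq:cone} this yields $\Delta^\top H\Delta\ge-\frac{32\kappa^2s}{s'-1}\|\Delta\|_\Sigma^2\ge-\frac14\|\Delta\|_\Sigma^2$. Thus $\Delta^\top\widehat\Sigma\Delta\ge\frac14\|\Delta\|_\Sigma^2$, and \eqref{eq:cone} gives
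\[
\|\Delta\|_\Sigma\le12\lambda\sqrt{\kappa s}\le Cn^{-\zeta/2}\log n.
\]
The vector $u$ is the normalization of $v+\sqrt{\Theta_{11}}\,M^\top\Delta$, and $\|M^\top\Delta\|_2=\|\Delta\|_\Sigma$. Hence $\|u-v\|_2\le2\sqrt\kappa\,\|\Delta\|_\Sigma$. Claim~\ref{clm:pair} now gives the bounds on $u_1$ and $\rho$.

\medskip\noindent\textbf{The normalization.}
Condition on batch 1. On batch 2, Claim~\ref{clm:conc} gives $\|\ip{u,z}\|_n\in[1/2,2]$ with high probability. Since $r=u/(2\|\ip{u,z}\|_n)$, the last part of \eqref{eq:good} follows.
\end{proof}

\section{Phase II: Tilting by the Output of the Head}

Let $\varphi_\ell(t)=\E e^{\ii tz_\ell}$. On $[-1,1]$ we have $\Real\,\varphi_\ell\ge1/2$, so the function
\[
g_\ell=-(\log\varphi_\ell)''=-\varphi_\ell''/\varphi_\ell+(\varphi_\ell'/\varphi_\ell)^2
\]
is well defined there, and $g_\ell(0)=1$.

\begin{lemma}[Phase II]\label{lem:tilt}
If $R=\ip{r,z}$ with $\|r\|_2\le1$, and $|t|\le1$, then $\Gamma_j(t)=\sum_\ell M_{1\ell}M_{j\ell}\,g_\ell(tr_\ell)$.
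\end{lemma}

\begin{proof}
We have $W_t=\prod_\ell V_\ell$, where the $V_\ell=e^{\ii tr_\ell z_\ell}/\varphi_\ell(tr_\ell)$ are independent with mean one. For $\ell\ne\ell'$,
\[
\E[W_tz_\ell z_{\ell'}]=\E[V_\ell z_\ell]\,\E[V_{\ell'}z_{\ell'}]=\E[W_tz_\ell]\,\E[W_tz_{\ell'}].
\]
Also $\E[W_tz_\ell^2]-\E[W_tz_\ell]^2=\E[V_\ell z_\ell^2]-\E[V_\ell z_\ell]^2=g_\ell(tr_\ell)$. The lemma follows by expanding $\Gamma_j(t)=\E[W_tX_1X_j]-\mu_1(t)\mu_j(t)$ bilinearly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
Here $r=v$. By Claim~\ref{clm:pair}, each $\ell\ne1$ has $M_{1\ell}=0$ or $v_\ell=0$. Since $M_{11}M_{j1}=\sigma_1^2\theta_j$, Lemma~\ref{lem:tilt} gives
\[
\Gamma_j(t)-\Gamma_j(0)=\theta_j\,\sigma_1^2\big(g_1(tv_1)-1\big).
\]
Comparing with the case $j=1$ proves the identity.

If $z_1$ is Gaussian, then $g_1\equiv1$. Conversely, suppose that $g_1=1$ on $[-v_1,v_1]$. Then $\varphi_1(t)=e^{-t^2/2}$ near zero. So $z_1$ has the moments of $\mathcal N(0,1)$, and these determine its law.

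Finally, if third moments exist, then $\E[RX_1X_j]=\sum_\ell v_\ell M_{1\ell}M_{j\ell}\,\E z_\ell^3=\theta_j\sigma_1^2v_1\E z_1^3$. This gives \eqref{eq:skew}.
\end{proof}

\section{Phase III: Suppressing the Leak}

For $|t|\le1$, define $G_\ell(t)=\sum_{m=0}^kw_m\,g_\ell(mt/k)$. By Lemma~\ref{lem:tilt},
\begin{equation}\label{eq:NG}
N_j(\tau)=\sum_\ell M_{1\ell}M_{j\ell}\,G_\ell(\tau r_\ell).
\end{equation}
For $d\le k$, the derivative $g_\ell^{(d)}$ is a fixed polynomial in $1/\varphi_\ell$ and $\varphi_\ell',\dots,\varphi_\ell^{(d+2)}$. By Assumption~\ref{ass:noise}(a), it is bounded by $C$ on $[-1,1]$. The integral form of a finite difference is
\[
G_\ell(t)=(t/k)^k\int_{[0,1]^k}g_\ell^{(k)}\big(t(x_1+\dots+x_k)/k\big)\,dx.
\]
From this formula and from the definition of $G_\ell$, respectively,
\begin{equation}\label{eq:G}
|G_\ell(t)|\le C|t|^k\quad\text{and}\quad|G_\ell'(t)|\le C\qquad\text{for }|t|\le1.
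\end{equation}

\begin{lemma}[bias]\label{lem:bias}
On the event \eqref{eq:good}, for all $j\in[p]$ and $\tau\in[0,1]$,
\begin{equation}\label{eq:bias}
|N_j(\tau)-\theta_jN_1(\tau)|\le n^{-3/4},\qquad |N_1(\tau)-\sigma_1^2G_1(\tau r_1)|\le n^{-3/4}.
\end{equation}
\end{lemma}

\begin{proof}
We have $M_{j1}-\theta_jM_{11}=0$. So \eqref{eq:NG} and Claim~\ref{clm:pair} give
\[
N_j(\tau)-\theta_jN_1(\tau)=\sum_{\ell\in\an(1)}M_{1\ell}(M_{j\ell}-\theta_jM_{1\ell})\,G_\ell(\tau r_\ell).
\]
In this sum $|\tau r_\ell|\le\rho$. By \eqref{eq:G} and the Cauchy--Schwarz inequality, its modulus is at most $C\rho^k\|M_1\|_2\|M_j-\theta_jM_1\|_2\le C\rho^k$. In the same way, $N_1(\tau)-\sigma_1^2G_1(\tau r_1)=\sum_{\ell\in\an(1)}M_{1\ell}^2G_\ell(\tau r_\ell)$ has modulus at most $C\rho^k$. Since $k\zeta\ge2$, we have $C\rho^k\le C(\log n)^k/n\le n^{-3/4}$.
\end{proof}

\begin{lemma}[signal]\label{lem:signal}
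Let $t_0=1/(32\kappa)$. There is $\nu=\nu(K,\kappa,k,\gamma)>0$ such that every $\gamma$-non-Gaussian $z_1$ satisfying Assumption~\ref{ass:noise}(a) has $\max_{0\le t\le t_0}|G_1(t)|\ge\nu$.
\end{lemma}

\begin{proof}
Suppose not, and take a sequence of such laws along which the maximum tends to zero. By the moment bounds, the sequence is tight and every power is uniformly integrable. So a subsequence converges weakly to a law with mean zero, variance one and the same moment bounds. The characteristic functions and their first two derivatives converge pointwise. Write $\varphi,g,G$ for the functions attached to the limit law. Then $G=0$ on $[0,t_0]$.

The limit law has an exponential moment, so $\varphi$ is analytic in a strip around the real axis. In particular, $g(t)=\sum_da_dt^d$ near zero, and
\[
G(t)=\sum_{d\ge0}a_d\,(t/k)^d\sum_{m=0}^kw_mm^d.
\]
By inclusion--exclusion, the inner sum counts the surjections from $[d]$ onto $[k]$. It is positive for $d\ge k$. Hence $a_d=0$ for all $d\ge k$, and $\varphi=e^P$ near zero for a polynomial $P$. By analyticity this holds on the whole real line. Fact~\ref{f:marc} shows that the limit law is $\mathcal N(0,1)$. Weak convergence to a continuous distribution function implies convergence in Kolmogorov distance. This contradicts $\gamma$-non-Gaussianity.
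\end{proof}

\section{The End Phase: Confidence Intervals}

We condition on batches 1 and 2 and assume \eqref{eq:good}. Expectations refer to a fresh observation. We have $|W_t|\le2$, so $|\mu_j(t)|\le C$, $|\Gamma_j(t)|\le C$, and $\|\psi_j(t)\|_{L^q}\le Cq^2$ for all $q\ge1$. Let $Q_j=(1+|X_1|)(1+|X_j|)$.

\begin{lemma}[linearization]\label{lem:lin}
Fix $j\in[p]$ and $t\in[0,1]$. On a fresh batch, the following hold with probability at least $1-C(np)^{-3}$:
\begin{enumerate}[(a)]
\item $|\widehat\Gamma_j(t)-\Gamma_j(t)|\le C\sqrt{L/n}$;
\item $|\widehat\Gamma_j(t)-\Gamma_j(t)-\Pn\psi_j(t)|\le CL/n$;
\item $|\widehat\psi_j(t)-\psi_j(t)|\le C\sqrt{L/n}\;Q_j$ at every observation.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop $t$ from the notation. Put $\overline W=\Pn W$ and $A_j=\Pn[W(X_j-\mu_j)]$. The quantities $\overline W-1$, $A_1$, $A_j$ and $\Pn\psi_j$ have mean zero. By Claim~\ref{clm:conc}, each has modulus at most $C\sqrt{L/n}$ with the stated probability. The empirical weights are $\widehat W=W/\overline W$, and they average to one. Hence
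\[
\widehat\mu_j-\mu_j=\frac{A_j}{\overline W},\qquad
\widehat\Gamma_j-\Gamma_j=\frac{\Pn\psi_j}{\overline W}-\frac{A_1A_j}{\overline W^2}.
\]
This proves (a) and (b). It also shows that each of the bounded quantities $W,\mu_1,\mu_j,\Gamma_j$ in the definition of $\psi_j$ is within $C\sqrt{L/n}$ of its empirical version, which proves (c).
\end{proof}

For the values $\tau,\omega$ chosen on batch 3, define
\[
D_j=\Real\big(\omega N_j(\tau)\big),\qquad \Psi_j=\Real\Big(\omega\sum_{m=0}^kw_m\psi_j(m\tau/k)\Big).
\]

\begin{lemma}[choice of frequency]\label{lem:freq}
If the treatment is $\gamma$-non-Gaussian, then $D_1\ge\nu/(3\kappa)$ with high probability over batch 3.
\end{lemma}

\begin{proof}
By \eqref{eq:good}, $r_1\in[t_0,1]$. So every point of $[0,t_0]$ is within $1/J$ of $\tau'r_1$ for some grid point $\tau'$. By Lemma~\ref{lem:signal} and \eqref{eq:G}, some grid point has $|G_1(\tau'r_1)|\ge\nu-C/J$. Since $\sigma_1^2\ge1/\kappa$, \eqref{eq:bias} gives $|N_1(\tau')|\ge\nu/(2\kappa)$.

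By Lemma~\ref{lem:lin}(a) and a union bound, $|\widehat N_1-N_1|\le C\sqrt{L/n}$ on the whole grid with high probability. We have $|\omega|=1$ and $\omega\widehat N_1(\tau)=|\widehat N_1(\tau)|\ge|\widehat N_1(\tau')|$. Therefore $D_1\ge|N_1(\tau')|-C\sqrt{L/n}\ge\nu/(3\kappa)$.
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:head}, the event \eqref{eq:good} holds with high probability. Condition also on batch 3. Apply Lemma~\ref{lem:lin} on batch 4, for all $j\in[p]$ and the $k+1$ values $t=m\tau/k$. With high probability, for all $j$,
\begin{equation}\label{eq:final}
|\widehat D_j-D_j|\le C\sqrt{L/n},\qquad
|\widehat D_j-D_j-\Pn\Psi_j|\le CL/n,\qquad
|\widehat\Psi_j-\Psi_j|\le C\sqrt{L/n}\;Q_j.
\end{equation}
Since $\theta_j$ is real, \eqref{eq:bias} gives $|D_j-\theta_jD_1|\le n^{-3/4}$. For a fixed $j$, Chebyshev's inequality gives
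\begin{equation}\label{eq:Q}
\|Q_1\|_n+\|Q_j\|_n\le C\qquad\text{with probability at least }1-C/n.
\end{equation}

\medskip\noindent\textbf{Proof of (a).}
Let $\Psi=\Psi_j-\theta_j\Psi_1$ and $\varsigma^2=\E\Psi^2$. Then $\E\Psi=0$ and $\E\Psi^4\le C$. By \eqref{eq:final} and $L\le n^{1/5}$,
\begin{equation}\label{eq:pivot}
\sqrt n\,\big|\widehat D_j-\theta_j\widehat D_1-\Pn\Psi\big|\le Cn^{-1/4}.
\end{equation}
By Chebyshev's inequality, $|\|\Psi\|_n^2-\varsigma^2|\le n^{-1/4}$ with probability at least $1-Cn^{-1/2}$. In that case $\|\Psi\|_n\ge\varsigma-n^{-1/8}$. With \eqref{eq:final} and \eqref{eq:Q} we obtain
\begin{equation}\label{eq:var}
\|\widehat\Psi_j-\theta_j\widehat\Psi_1\|_n\ge\varsigma-2n^{-1/8}.
\end{equation}
For large $n$ we have $Cn^{-1/4}+2c_\alpha n^{-1/8}\le\frac12n^{-1/10}$. So, given \eqref{eq:pivot} and \eqref{eq:var}, the event $\theta_j\notin I_j$ implies
\[
\sqrt n\,|\Pn\Psi|>c_\alpha\varsigma+\tfrac12n^{-1/10}.
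\]
If $\varsigma\le n^{-1/8}$, Chebyshev's inequality bounds the probability of this by $4\varsigma^2n^{1/5}\le4n^{-1/20}$. If $\varsigma>n^{-1/8}$, the Berry--Esseen theorem bounds it by $\alpha+C\varsigma^{-3}n^{-1/2}\le\alpha+Cn^{-1/8}$. Adding the failure probabilities proves (a). This argument did not use non-Gaussianity.

\medskip\noindent\textbf{Proof of (c).}
By Lemma~\ref{lem:freq} and \eqref{eq:final}, $\widehat D_1\ge\nu/(4\kappa)$ with high probability. Then, for all $j$,
\[
|\widehat\theta_j-\theta_j|=\frac{|\widehat D_j-\theta_j\widehat D_1|}{\widehat D_1}\le C\big(\sqrt{L/n}+n^{-3/4}\big)\le C\sqrt{L/n}.
\]

\medskip\noindent\textbf{Proof of (b).}
Work on the event of (c) and on \eqref{eq:Q}. Since $|\Psi_j|\le CQ_j$ and $|\Psi_1|\le CQ_1$, the quantities $\|\widehat\Psi_1\|_n$, $\|\widehat\Psi_j\|_n$ and $|\widehat\theta_j|$ are at most $C$. Let
\[
f(\theta)=c_\alpha\|\widehat\Psi_j-\theta\widehat\Psi_1\|_n+n^{-1/10}.
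\]
This function is $C$-Lipschitz, and $0<f(\widehat\theta_j)\le C$. The set $I_j$ is where $\sqrt n\,\widehat D_1|\theta-\widehat\theta_j|-f(\theta)\le0$. At $\theta=\widehat\theta_j$ this expression lies in $[-C,0)$. As $\theta$ moves away in either direction, it increases with slope at least $\sqrt n\,\widehat D_1-C\ge\nu\sqrt n/(5\kappa)$. So $I_j$ is an interval around $\widehat\theta_j$ of length at most $C/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Apply Theorem~\ref{thm:main}(c) to each treatment and take a union bound. All rows of the head are rescaled rows of $\widehat\Sigma^{-1}$, which costs $O(np^2)$ operations because $p\le n$. The remaining steps cost $O(n(p+\log n))$ per treatment.
\end{proof}

\section{Inference Without Prediction Head}

\begin{proof}[Proof of Theorem~\ref{thm:nohead}]
The model satisfies Assumption~\ref{ass:noise} with $\kappa=2$, and its treatment is $\gamma$-non-Gaussian for some $\gamma>0$. There is no directed path from $1$ to $2$, so $\theta_2=0$. We have $M_1=(1,0,1)$ and $M_2=(0,1,1)$.

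With $h=\mathbf e_1$ we get $u=(1,0,1)/\sqrt2$. The normalization step of Lemma~\ref{lem:head} gives $\|r\|_2\in[1/4,1]$ with high probability, and then $r_1=r_3\in[t_0,1]$. Since $G_1=G_3$, equation \eqref{eq:NG} gives
\[
N_1(\tau)=2G_1(\tau r_1),\qquad N_2(\tau)=G_1(\tau r_1).
\]
The first identity can replace \eqref{eq:bias} in the proof of Lemma~\ref{lem:freq}, so $D_1\ge\nu/(3\kappa)$ with high probability. The two identities together give $D_2=D_1/2$. By Lemma~\ref{lem:lin}(a), $\widehat\theta_2=\widehat D_2/\widehat D_1\to1/2$ in probability.
\end{proof}

\end{document}
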